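# Exact Real-Time Realization of Piecewise Affine Maps by Bounded Polynomial Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piecewise affine maps of a square can run a Turing machine at one step per iterate, yet the known analytic simulations either leave every bounded set or slow down as the tape grows. Adapting the exact phase encoding that Zhang, Shen, and Xu use for layer-wise approximation, we show that neither loss is necessary. Let $G$ be given by invertible affine maps on finitely many disjoint compact subsets of $\mathbb C^n$. We construct a time-periodic polynomial vector field on a cube of real dimension $2n+2$ whose period map $F$ satisfies $\Psi\circ F=G\circ\Psi$ exactly on the encoding region, for one analytic readout $\Psi$. Every one-tape Turing machine is therefore simulated by an analytic diffeomorphism of a six-dimensional cube, one step per iterate, from the ordinary digit encoding of its input. Every invertible generalized shift is bi-Lipschitz conjugate to a subsystem of such a diffeomorphism. This refutes the real-time form of Moore's conjecture on analytic computation in compact spaces. A version with rational coefficients shows that every number computable in real time by a Turing machine is also computable in real time by a bounded polynomial system, and hence by a chemical reaction network.

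## 1 Introduction

A bounded real variable can store a word of any length in its digits. Adding a symbol to the front of the word is an affine contraction, and removing one is an affine expansion. Two variables therefore hold the tape of a Turing machine, and a piecewise affine map of the square performs one step [17, 21]. Recurrent networks with piecewise linear activations compute in the same way [23].

Since the pieces are separated by gaps, this map can be made smooth. It cannot be made analytic, because an analytic map that agrees with one affine branch on a product of Cantor sets agrees with it everywhere. Approximating the branches does not suffice, since an error made now corrupts digits that are read later. The standard models of analog computation, including polynomial differential equations and mass-action kinetics, are analytic. Moore conjectured that no analytic map of a compact space simulates a universal machine under reasonable encodings [22]. The known counterexample [7] needs exponential time for a single step. This leaves the real-time question: Can an analytic system on a compact connected space perform every step of a Turing machine in the same amount of time, however long the tape?

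A related difficulty occurs in deep network approximation, where rounding at one scale destroys the information needed at the next. Zhang, Shen, and Xu [25] avoid it by carrying an unrounded value together with a phase that travels around a closed loop. They recover the exact grid point by subtracting from the value an offset determined by the phase. This subtraction takes place in a side branch, and its result never enters the carried state.

We use the same division of labor. Our state consists of a phase $z\in\mathbb C$ and a value $y\in\mathbb C^n$, and the stored data $\Psi(z,y)$ are obtained by correcting $y$ according to $z$. The motion of $y$ is tied to that of $z$ by a linear differential equation with poles. When the phase makes a loop around the poles, the stored data undergo an affine map that depends only on the homotopy class of the loop. A polynomial feedback that steers the phase approximately therefore updates the data exactly.

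### 1.1 Main contributions

For every piecewise affine map $G$ with separated pieces and invertible branches, Theorem 2.1 gives a time-periodic polynomial flow on a cube. Its period map $F$ satisfies

$$\Psi\bigl(F^\ell(0,s)\bigr)=G^\ell(s),\qquad \ell=0,1,2,\ldots,$$

for as long as the orbit of $s$ is defined. The field and the readout do not depend on $s$ or $\ell$.

Corollary 2.2 applies this to Turing machines. One step takes one period, infinite tapes are allowed, and halting is detected by a fixed half-space. Each finite configuration is represented by a set with nonempty interior. For invertible dynamics, Corollary 2.3 gives a bi-Lipschitz embedding $E$ with $F\circ E=E\circ G$. Corollary 2.4 realizes the flow by a sine network on a torus.

Theorem 2.5 compares the digital and analog notions of a real-time computable number. If a Turing machine prints the first $j$ binary digits of $\xi$ in $O(j)$ steps, then a polynomial system with integer coefficients and zero initial values has a bounded solution that approaches $\xi$ with error below $2^{-t}$.

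### 1.2 Related work

The nearest result is due to Cardona, Miranda, and Peralta-Salas [7], who construct a Turing complete analytic diffeomorphism of a sphere. They start from the polynomial system of [10], which stores the tape in integers. They multiply it by a constant times $(1+|x|^2)^{-d}$, where $d$ is its degree, and apply stereographic projection. The time needed for one step is then exponential in the length of the tape. In our construction it is constant.

The phase encoding comes from Lemmas 4.3 and 4.4 of [25]. An exact state on a polygonal loop also appears in the work of Bolorkhuu and Gantumur on refinement operators [1]. Both constructions use ReLU networks and a phase update fixed in advance. We add several loops with noncommuting actions and let the stored data select the next loop.

The construction also touches the following subjects.

**Analytic and smooth simulation.** Real-time analytic simulations on unbounded spaces are given in [10, 18], and their least dimension is studied in [11]. On compact spaces, real-time simulation is known for $C^\infty$ maps [9, 21]. Polynomial systems with polynomially growing variables simulate machines with polynomial overhead [3, 4]. Chen and Huang [8] develop a complexity theory for bounded systems in which physical time is the resource. We know of no earlier bounded analytic simulation with constant time per step.

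**Computation by homotopy classes.** The insensitivity of homotopy classes to small errors has been used for computation before, by Brockett for automata driven by continuous inputs [6] and by Kitaev for quantum gates [16]. A recent preprint of Liu proposes a model of computation based on monodromy [20]. We use no result from it and do not attempt a detailed comparison.

**Standard tools.** Dividing each period into two stages follows Branicky [5]. Proposition 3.1 is the local solution of the Riemann–Hilbert problem, which goes back to Lappo-Danilevsky [19]. Corollary 2.3 uses the invariant section argument of [13]. We include the short proofs.

Section 2 states the results. Section 3 derives the main theorem from three propositions, which are proved in Section 4. Section 5 treats real-time computable numbers, and Section 6 lists the questions that remain.

## 2 Main results

We fix the terminology in Section 2.1. Section 2.2 contains the realization theorem and its applications. Section 2.3 explains which parts of the construction must be exact.

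### 2.1 Notation

We identify $\mathbb C\times\mathbb C^n$ with $\mathbb R^{2n+2}$. A point is written $x=(z,y)$, its real coordinates are $x_1,\ldots,x_{2n+2}$, and its *phase* is $\operatorname{pr}(x)=z$. Norms are Euclidean, and $\Delta_r=\{z\in\mathbb C:|z|\le r\}$.

A *periodic polynomial field* is a vector field $V(t,x)$ whose components are real polynomials in $x_1,\ldots,x_{2n+2}$, $\cos t$, and $\sin t$. Two further variables for $\cos t$ and $\sin t$ turn it into an autonomous polynomial system.

Suppose that $V$ vanishes on the boundary of a cube $Q=[-R,R]^{2n+2}$. By uniqueness, no solution crosses this boundary, so solutions starting in $Q$ exist for all real times. The *period map* $F:x(0)\mapsto x(2\pi)$ is then a real-analytic diffeomorphism of $Q$.

A *separated piecewise affine map* on $\mathbb C^n$ consists of pairwise disjoint nonempty compact sets $B_1,\ldots,B_m\subset\mathbb C^n$ and invertible complex affine maps $G_1,\ldots,G_m$. We put $B=\bigcup_aB_a$ and define $G:B\to\mathbb C^n$ by $G=G_a$ on $B_a$. Real examples are included through $\mathbb R^n\subset\mathbb C^n$.

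### 2.2 Main theorem and its consequences

**Theorem 2.1.** *Let $G$ be a separated piecewise affine map on $\mathbb C^n$. There is a holomorphic map $\Psi:\{|z|<1\}\times\mathbb C^n\to\mathbb C^n$, affine and invertible in its second argument, with $\Psi(0,y)=y$ and the following property.*

*For any $\rho,\kappa\in(0,1/2)$, there are a cube $Q$ whose interior contains*

$$X=\{(z,y):|z|\le\rho,\ \Psi(z,y)\in B\}\tag{2.1}$$

*and a periodic polynomial field vanishing on $\partial Q$ whose period map $F$ satisfies:*

1. *If $x\in X$, then $|\operatorname{pr}F(x)|<\rho$ and*
$$\Psi(F(x))=G(\Psi(x)).\tag{2.2}$$
2. *If $x,x'\in X$ and $\Psi(x)=\Psi(x')$, then*
$$|\operatorname{pr}F(x)-\operatorname{pr}F(x')|\le\kappa\,|\operatorname{pr}x-\operatorname{pr}x'|.\tag{2.3}$$

The proof is completed in Section 3.3. The first assertion shows that $F(x)\in X$ whenever $G(\Psi(x))\in B$, so (2.2) can be iterated along any orbit of $G$. We write $Y(z,\cdot)$ for the inverse of $\Psi(z,\cdot)$. The set $X$ is compact, since it is the image of $\Delta_\rho\times B$ under $(z,s)\mapsto(z,Y(z,s))$.

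#### 2.2.1 Turing machines in real time

A *stack machine* has $n$ stacks, a finite alphabet $\Sigma$, and a window length $k\ge1$. To each window $\boldsymbol\alpha=(\alpha_1,\ldots,\alpha_n)\in(\Sigma^k)^n$ it assigns finite, possibly empty, words $\beta_1,\ldots,\beta_n$. One step is

$$T(\alpha_1w_1,\ldots,\alpha_nw_n)=(\beta_1w_1,\ldots,\beta_nw_n),$$

where the words $w_j$ may be finite or infinite. A *run* is a sequence of tuples $\mathbf w^\ell$ with $\mathbf w^{\ell+1}=T\mathbf w^\ell$ in which every word has length at least $k$.

A Turing machine with $h$ tapes is, step for step, a stack machine with $n=2h$ and $k=2$. Each tape is cut just to the left of its head, and the state is placed on top of the first stack. A finite half-tape ends with two end markers. The rules never remove these markers and supply blanks above them when needed. Moore's generalized shifts [21] are stack machines with $n=2$ acting on infinite words.

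Identify $\Sigma$ with the digits $\{0,3,\ldots,3(|\Sigma|-1)\}$, and fix a real base $N\ge3|\Sigma|$. For a word $w=c_1c_2\cdots$, put

$$[w]=\sum_j c_jN^{-j},\qquad \phi_w(s)=[w]+N^{-|w|}s,$$

with $N^{-\infty}=0$. For a tuple $\mathbf w$, put

$$[\mathbf w]=([w_1],\ldots,[w_n]),\qquad D(\mathbf w)=\phi_{w_1}(\Delta_1)\times\cdots\times\phi_{w_n}(\Delta_1).$$

Thus $D(\mathbf w)$ is a polydisc centered at $[\mathbf w]$ when the words are finite, and it is the single point $[\mathbf w]$ when they are infinite.

The discs $\phi_c(\Delta_1)$, $c\in\Sigma$, have radius $1/N$ and centers at least $3/N$ apart. They are pairwise disjoint and lie in $\Delta_1$. Since $\phi_{\alpha w}=\phi_\alpha\circ\phi_w$, the formulas

$$B_{\boldsymbol\alpha}=D(\boldsymbol\alpha),\qquad G_{\boldsymbol\alpha}=(\phi_{\beta_1}\circ\phi_{\alpha_1}^{-1})\times\cdots\times(\phi_{\beta_n}\circ\phi_{\alpha_n}^{-1})\tag{2.4}$$

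define a separated piecewise affine map with $G(D(\mathbf w))=D(T\mathbf w)$.

**Corollary 2.2.** *For every stack machine, there is an analytic diffeomorphism $F$ of a cube of dimension $2n+2$, with $\Psi$ and $\rho$ as in Theorem 2.1, such that the following holds for every run. If $|\operatorname{pr}x|\le\rho$ and $\Psi(x)\in D(\mathbf w^0)$, in particular if $x=(0,[\mathbf w^0])$, then*

$$\Psi(F^\ell(x))\in D(\mathbf w^\ell)\qquad\text{for all }\ell\ge0.$$

*Moreover, if $F^\ell(x)=(z,y)$, then the top symbol of stack $j$ at step $\ell$ is the multiple of $3$ nearest to $N\operatorname{Re}y_j$.*

*Proof.* Apply Theorem 2.1 to (2.4). The map $\Psi$ does not depend on $\rho$, and $Y(0,s)=s$. We may therefore choose $\rho$ so that $|Y(z,s)-s|<1/(2N)$ on $\Delta_\rho\times B$. The first assertion follows from (2.2) by induction. If $c$ is the top symbol of stack $j$ and $s=\Psi(z,y)$, then $|Ns_j-c|\le1$. Hence $|N\operatorname{Re}y_j-c|<3/2$. ∎

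For a one-tape machine the cube has dimension six. If the halting state receives the largest digit, then the machine halts exactly when the iterates enter a fixed half-space. A universal machine gives a single analytic diffeomorphism that is universal in real time.

For digit encodings, the linear relation between steps and time has the best possible order. Two inputs that first differ at position $\ell$ are $O(N^{-\ell})$ apart. By Grönwall's inequality, a Lipschitz field needs time of order at least $\ell$ to separate them by a fixed distance.

#### 2.2.2 Conjugacy for invertible dynamics

In Corollary 2.2 the phase depends on the earlier steps. When the dynamics is invertible, these steps are determined by the current configuration, and each configuration can be assigned a single point.

**Corollary 2.3.** *Let $G$ be a separated piecewise affine map that sends a compact set $\Lambda\subseteq B$ bijectively onto itself. Then $F$ in Theorem 2.1 can be chosen so that there is a bi-Lipschitz embedding $E:\Lambda\to X$ with*

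$$\Psi\circ E=\mathrm{Id},\qquad F\circ E=E\circ G.$$

*Proof.* The inverse $G^{-1}:\Lambda\to\Lambda$ is affine on each of the disjoint compact sets $G(\Lambda\cap B_a)$. It therefore has a Lipschitz constant $L\ge1$. Take $\kappa=1/(3L)$ and put

$$f(z,s)=\operatorname{pr}F(z,Y(z,s)).$$

On $\Delta_\rho\times\Lambda$, this function takes values in $\Delta_\rho$ and is $\kappa$-Lipschitz in $z$. It is $C$-Lipschitz in $s$ for some $C$, because $F$ is Lipschitz on $Q$.

The functions $\zeta:\Lambda\to\Delta_\rho$ with Lipschitz constant at most $2LC$ form a complete metric space under the uniform distance. Define

$$(\mathcal S\zeta)(s)=f\bigl(\zeta(G^{-1}s),G^{-1}s\bigr).$$

The Lipschitz constant of $\mathcal S\zeta$ is at most $L(2\kappa LC+C)\le2LC$, and $\mathcal S$ contracts uniform distances by the factor $\kappa$. Let $\zeta$ be its fixed point, and set $E(s)=(\zeta(s),Y(\zeta(s),s))$.

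The points $F(E(s))$ and $E(Gs)$ have the same phase $\zeta(Gs)$ and the same readout $Gs$, so they coincide. Finally, $E$ is Lipschitz, and its left inverse $\Psi$ is Lipschitz on $X$. ∎

In particular, every invertible generalized shift, with the metric of its digit encoding, is bi-Lipschitz conjugate to the restriction of an analytic diffeomorphism of a six-dimensional cube to an invariant Cantor set.

#### 2.2.3 Sine networks on a torus

**Corollary 2.4.** *Let $V$ be the field constructed for Theorem 2.1. There is a trigonometric polynomial vector field on $(\mathbb R/2\pi\mathbb Z)^{2n+3}$ whose solutions with $\theta_0(0)=0$ are sent to the solutions of $\dot x=V(t,x)$ in $Q$ by $x_j=R\sin\theta_j$.*

*Proof.* The field constructed in Section 3.3 has components $V_j=(R^2-x_j^2)\widetilde V_j$, where $\widetilde V$ is a periodic polynomial field. Set

$$\dot\theta_0=1,\qquad\dot\theta_j=R\cos\theta_j\;\widetilde V_j(\theta_0,R\sin\theta_1,\ldots,R\sin\theta_{2n+2}).$$

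Then $\dot x_j=R^2\cos^2\theta_j\,\widetilde V_j=V_j$. ∎

A trigonometric polynomial field is a network with one hidden layer of sine neurons and integer inner weights. Thus one neural differential equation on a seven-dimensional torus runs a universal machine in real time.

Torres de Lizaur [24, Theorem 1.3] proved that every trigonometric polynomial flow on a torus embeds smoothly, with the same time parameter, in the incompressible Euler equations on some compact Riemannian manifold. The universality of these equations established in [7] therefore also holds in real time.

#### 2.2.4 Real-time computable numbers

Following Hartmanis and Stearns [12], call $\xi=\sum_{j\ge1}d_j2^{-j}$, with $d_j\in\{0,1\}$, *digitally real-time computable* if a multitape Turing machine started on blank tapes prints $d_1,d_2,\ldots$ in order and prints $d_j$ within $O(j)$ steps.

**Theorem 2.5.** *Let $\xi\in[0,1]$ be digitally real-time computable. There is an autonomous polynomial system with integer coefficients whose solution with zero initial values is bounded on $[0,\infty)$ and has a component $r$ satisfying*

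$$|r(t)-\xi|<2^{-t}\qquad\text{for all }t\ge1.$$

The conclusion is the definition of real-time computability by Shannon's general purpose analog computer. By [14], it is equivalent to real-time computability by a chemical reaction network in the sense of [15].

The analog class was known to contain the real algebraic numbers [15], as well as $e$ and $\pi$ [14]. Theorem 2.5 shows that it contains the entire digital class, including the Thue–Morse constant and the binary Champernowne constant. The inclusion is strict if the Hartmanis–Stearns conjecture holds, since that conjecture excludes irrational algebraic numbers from the digital class.

### 2.3 Coefficient precision and robustness

Our field has the form

$$\dot z=u(t,z,y),\qquad\dot y=A(z,y)\,u(t,z,y).\tag{2.5}$$

The scalar control $u$ needs only a fixed accuracy. By Proposition 3.3, it can be perturbed by a fixed amount in the $C^1$ norm, even differently in each period, without affecting (2.2).

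The coefficient $A$ must be exact, and both equations must use the same control. Some requirement of this kind is unavoidable, since universal computation on a compact space does not survive uniform noise in all coordinates [2].

We obtain $u$ from the Weierstrass theorem and give no bound on its degree. The readout $\Psi$ is in general transcendental. It solves a fixed linear differential equation, and Corollary 2.2 shows that it is not needed for reading the state or an output printed one symbol at a time.

## 3 Proof of Theorem 2.1

Section 3.1 explains the mechanism on a counter. Section 3.2 states three propositions. They realize the affine branches by loops, steer the phase along these loops, and replace the steering by a polynomial. Section 3.3 assembles them.

### 3.1 Proof strategy

Consider the equation $dy/dz=1/(2\pi i(z-1))$. In the unit disc, its solutions keep

$$\Psi(z,y)=y-\frac{\log(1-z)}{2\pi i}$$

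constant. Suppose that $z$ leaves the disc, travels once counterclockwise around $1$, and returns anywhere in the disc. Then $\Psi$ increases by exactly one, whatever the shape of the path. This is the analytic counterpart of the rounding identity in [25, Lemma 4.4], with the logarithm giving the offset.

With several poles, different loops apply different affine maps. In each period, the control determines which piece $B_a$ contains $\Psi(z,y)$ and sends the phase along the loop for $G_a$. The pieces are separated, so a fixed accuracy suffices for both tasks.

This is compatible with the identity theorem because $\Psi$ is one branch of a multivalued function. As $x$ crosses the gap between two pieces, the phase of $F(x)$ winds around the poles. The continuation of (2.2) then arrives at another branch of $\Psi$.

### 3.2 Transport, steering, and polynomial feedback

We use a setting that also covers Section 5. Let $U\subseteq\mathbb C$ be a convex open set containing $0$. Let $P\subset U\setminus\{0\}$ be finite, with no two points on the same ray from $0$, and put $\Omega=U\setminus P$.

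For $p\in P$, let $\gamma_p$ be the loop that runs from $0$ straight toward $p$, circles it once counterclockwise at a small distance, and returns along the same segment. This loop is contractible in $\Omega\cup\{p\}$.

Consider an equation

$$\frac{dy}{dz}=A(z,y),\qquad y\in\mathbb C^n,\tag{3.1}$$

where $A$ is affine in $y$ with coefficients holomorphic on $\Omega$. Its solutions continue along every path $\sigma$ in $\Omega$. The *transport* $H_\sigma$, which sends the initial value to the final value, is an invertible affine map. By the monodromy theorem, it depends only on the homotopy class of $\sigma$ with fixed endpoints.

**Proposition 3.1.** *Let $G_1,\ldots,G_m$ be invertible affine maps of $\mathbb C^n$. Take $U=\mathbb C$, and let $P=\{p_1,\ldots,p_m\}$ be the set of $m$th roots of unity. There are affine maps $A_1,\ldots,A_m$ and loops $\sigma_1,\ldots,\sigma_m$ in $\Omega$ based at $0$ such that the equation with*

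$$A(z,y)=\sum_{a=1}^m\frac{A_a(y)}{z-p_a}\tag{3.2}$$

*has $H_{\sigma_a}=G_a$ for every $a$.*

Return to a general equation (3.1). For $z$ in the largest open disc about $0$ contained in $\Omega$, let $Y(z,\cdot)$ be the transport along the segment from $0$ to $z$, and let $\Psi(z,\cdot)$ be its inverse. Both maps are holomorphic.

Fix $\rho>0$ with $\Delta_{2\rho}\subset\Omega$. Suppose that a $C^1$ path $z:[0,2\pi]\to\Omega$ has both endpoints in $\Delta_\rho$. Let $\widehat z$ be the loop formed by the segment from $0$ to $z(0)$, the path itself, and the segment from $z(2\pi)$ to $0$. If $\dot y=A(z,y)\dot z$, then composing the transports along these three parts gives

$$\Psi\bigl(z(2\pi),y(2\pi)\bigr)=H_{\widehat z}\Bigl(\Psi\bigl(z(0),y(0)\bigr)\Bigr).\tag{3.3}$$

Now fix disjoint nonempty compact sets $B_1,\ldots,B_m\subset\mathbb C^n$, loops $\sigma_1,\ldots,\sigma_m$ in $\Omega$ based at $0$, and $\kappa>0$. Define $X$ by (2.1). A *control* is a smooth function $u:\mathbb R\times\Omega\times\mathbb C^n\to\mathbb C$ that is $2\pi$-periodic in time.

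We call a control *admissible* if, for all $a$, $s\in B_a$, and $z_0\in\Delta_\rho$, the solution of (2.5) starting at $(z_0,Y(z_0,s))$ exists in $\Omega\times\mathbb C^n$ for $0\le t\le2\pi$ and has these properties:

- **(A1)** Its final phase $f(z_0,s)=z(2\pi)$ satisfies $|f(z_0,s)|<\rho$.
- **(A2)** The loop $\widehat z$ is homotopic to $\sigma_a$ in $\Omega$, with the base point fixed.
- **(A3)** The real derivative of $f$ with respect to $z_0$ has norm less than $\kappa$.

**Proposition 3.2.** *An admissible control $u_*$ exists.*

This control is built from cutoff functions and is not analytic. The next proposition shows that admissibility persists under approximation.

**Proposition 3.3.** *Let $u_*$ be admissible. There are a compact set $K\subset\Omega\times\mathbb C^n$ containing $X$ and a number $\varepsilon>0$ with the following properties.*

1. *Every control $u$ with $|u-u_*|+\|D_xu-D_xu_*\|\le\varepsilon$ on $[0,2\pi]\times K$ is admissible. Its solutions starting in $X$ stay in $K$ for $0\le t\le2\pi$.*
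2. *Let $\Pi$ be a complex-valued polynomial in $x_1,\ldots,x_{2n+2}$ with no zero on $K$. Then the first assertion applies to some control*
$$u=\Pi(x)\,W(\cos t,\sin t,x_1,\ldots,x_{2n+2}),$$
*where $W$ is a polynomial with coefficients in $\mathbb Q(i)$.*

### 3.3 Completion of the proof

Apply Proposition 3.1 to the branches of $G$. The poles lie on the unit circle, so $\Psi$ is defined for $|z|<1$, and $\Psi(0,y)=y$. Given $\rho,\kappa\in(0,1/2)$, we have $\Delta_{2\rho}\subset\Omega$. Let $u_*$ and $K$ be given by Propositions 3.2 and 3.3.

**Step 1: A polynomial field on a cube.** Choose $R$ so that $K$ lies in the interior of $Q=[-R,R]^{2n+2}$. The polynomial

$$\Pi(x)=(z^m-1)\prod_{j=1}^{2n+2}(R^2-x_j^2)$$

has no zero on $K$. Proposition 3.3 gives an admissible control $u=\Pi W$. The factor $z^m-1$ cancels the poles in (3.2), so $V=(u,Au)$ extends to a periodic polynomial field. Each of its real components is divisible by every $R^2-x_j^2$. In particular, $V$ vanishes on $\partial Q$.

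**Step 2: The period map.** Let $x\in X$, and write $x=(z_0,Y(z_0,s))$ with $s=\Psi(x)\in B_a$. By (A1), $|\operatorname{pr}F(x)|<\rho$. The solution satisfies $\dot y=A(z,y)\dot z$, so (3.3) and (A2) give

$$\Psi(F(x))=H_{\widehat z}(s)=H_{\sigma_a}(s)=G_a(s).$$

This is (2.2). For fixed $s$, (A3) and the convexity of $\Delta_\rho$ show that $f(\cdot,s)$ is $\kappa$-Lipschitz, which is (2.3). ∎

## 4 Proofs of the auxiliary propositions

The first proof concerns only the linear equation (3.1). The other two concern the motion of the phase and apply to any such equation.

### 4.1 Prescribing the transport

We first realize all affine maps close to the identity. Repeating a loop then gives arbitrary affine maps.

*Proof of Proposition 3.1.* Let $\mathfrak g$ be the space of complex $(n+1)\times(n+1)$ matrices with zero last row. Letting matrices act on column vectors $(y,1)$, we identify invertible affine maps with the invertible elements of $I+\mathfrak g$.

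**Step 1: Maps close to the identity.** For $\mathbf C=(C_1,\ldots,C_m)\in\mathfrak g^m$, define $A_a$ by $C_a(y,1)=(A_a(y),0)$. The transport matrices of (3.2) are obtained by continuing the solution of

$$\frac{dM}{dz}=\sum_{b=1}^m\frac{C_b}{z-p_b}\,M,\qquad M(0)=I.$$

The last row of $M$ is constant, so $M\in I+\mathfrak g$. Picard iteration along $\gamma_{p_a}$ shows that the transport depends holomorphically on $\mathbf C$. As $\mathbf C\to0$, it gives

$$H_{\gamma_{p_a}}=I+\sum_{b=1}^mC_b\int_{\gamma_{p_a}}\frac{dz}{z-p_b}+O(|\mathbf C|^2)=I+2\pi i\,C_a+O(|\mathbf C|^2).$$

Thus the map $\mathbf C\mapsto(H_{\gamma_{p_a}}-I)_{a=1}^m$ from $\mathfrak g^m$ to itself fixes $0$ and has derivative $2\pi i\,\mathrm{Id}$ there. By the inverse function theorem, its image contains a neighborhood of $0$.

**Step 2: Roots of the branches.** The spectrum of the matrix $G_a$ contains $1$ and omits $0$. Choose a holomorphic logarithm near this finite set with $\log1=0$, and let $L_a=\log G_a$. Then $e^{L_a}=G_a$, and $L_a=r_a(G_a)$ for an interpolating polynomial $r_a$ with $r_a(1)=0$.

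The row vector $\mathbf e=(0,\ldots,0,1)$ satisfies $\mathbf eG_a=\mathbf e$. Hence $\mathbf eL_a=r_a(1)\mathbf e=0$, and $L_a\in\mathfrak g$.

For a large integer $q$, the tuple $(e^{L_a/q}-I)_{a=1}^m$ lies in the neighborhood from Step 1. Choose $\mathbf C$ with $H_{\gamma_{p_a}}=e^{L_a/q}$ for all $a$, and let $\sigma_a$ traverse $\gamma_{p_a}$ exactly $q$ times. Then $H_{\sigma_a}=G_a$. ∎

### 4.2 Steering the phase

The readout is available only while the phase is near $0$, so the choice of loop must be recorded before the phase leaves. We record it in the phase itself. During the first half of the period, the phase moves close to a point $z_a$ reserved for the piece $B_a$. During the second half, it follows a loop based at that point.

*Proof of Proposition 3.2.* Choose distinct points $z_1,\ldots,z_m\in\Delta_{\rho/2}$.

**Step 1: Choose loops that never collide.** Joining $z_a$ to $0$ by a segment turns $\sigma_a$ into a loop based at $z_a$. Approximate this loop by a homotopic polygonal loop in $\Omega$ with the same base point. After a small displacement of the remaining vertices, it avoids all $z_b$ with $b\ne a$.

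Choose $m$ disjoint closed subintervals of $(\pi,2\pi)$. Let $\zeta_a:[\pi,2\pi]\to\Omega$ traverse the $a$th polygon during the $a$th subinterval and equal $z_a$ at all other times. We make $\zeta_a$ smooth by letting it pause at each vertex.

At most one of these paths moves at any time, and it avoids the resting points of the others. Hence $\zeta_1(t),\ldots,\zeta_m(t)$ are always distinct. By compactness, there is $\delta>0$ such that, for every $t$, the closed discs of radius $2\delta$ about these points are pairwise disjoint and lie in $\Omega$.

**Step 2: Define the control.** Choose $\lambda>0$ with

$$e^{-\lambda}<\kappa,\qquad2\rho e^{-\lambda}<\min\{\delta,\rho/2\}.\tag{4.1}$$

Take smooth functions as follows:

- $\vartheta\ge0$ is compactly supported in $(0,\pi)$ and has integral $\lambda$.
- $S:\mathbb C^n\to\mathbb C$ equals $z_a$ on $B_a$ for every $a$.
- $\chi_1$ equals one on $\Delta_{3\rho/2}$ and is supported in the interior of $\Delta_{2\rho}$.
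- $\chi_2$ equals one on $\Delta_\delta$ and is supported in $\Delta_{2\delta}$.

The function $S$ exists because the sets $B_a$ are compact and disjoint. Define

$$u_*(t,z,y)=\begin{cases}\vartheta(t)\,\chi_1(z)\,\bigl(S(\Psi(z,y))-z\bigr),&0\le t\le\pi,\\[4pt]\displaystyle\sum_{b=1}^m\chi_2\bigl(z-\zeta_b(t)\bigr)\,\dot\zeta_b(t),&\pi\le t\le2\pi,\end{cases}$$

where the first expression is zero outside $\Delta_{2\rho}$. This function vanishes for $t$ near $0$, $\pi$, and $2\pi$. It therefore extends to a smooth periodic control.

**Step 3: Compute the solutions.** Let $s\in B_a$ and $|z_0|\le3\rho/2$. For $0\le t\le\pi$, put

$$z(t)=z_a+\exp\Bigl(-\int_0^t\vartheta\Bigr)(z_0-z_a),\qquad y(t)=Y(z(t),s).$$

Along this path, $\chi_1(z)=1$ and $\Psi(z,y)=s$. Hence $S(\Psi(z,y))=z_a$, and the pair solves (2.5).

Since $|z_0-z_a|\le2\rho$, condition (4.1) gives $|z(\pi)-z_a|<\delta$. For $\pi\le t\le2\pi$, the control equals $\dot\zeta_a(t)$ on the disc of radius $\delta$ about $\zeta_a(t)$. The phase therefore continues as

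$$z(t)=\zeta_a(t)+e^{-\lambda}(z_0-z_a)\in\Omega.$$

The component $y$ solves a linear equation with continuous coefficients, so it exists up to time $2\pi$. We obtain

$$f(z_0,s)=z_a+e^{-\lambda}(z_0-z_a),$$

and (A1) and (A3) follow from (4.1).

Moving $z_0$ along the segment to $z_a$ deforms $\widehat z$ through loops in $\Omega$ based at $0$. For $z_0=z_a$, the loop is homotopic to $\sigma_a$ by Step 1. This proves (A2). ∎

### 4.3 Passing to a polynomial control

All estimates here concern a single period. No estimate over longer times is needed, because (A1) returns the phase to $\Delta_\rho$ and (3.3) has no error term.

*Proof of Proposition 3.3.* The points visited during $[0,2\pi]$ by the $u_*$-solutions starting in $X$ form a compact subset $K_0$ of $\Omega\times\mathbb C^n$. Choose $r>0$ so that the closed $r$-neighborhood $K$ of $K_0$ also lies in $\Omega\times\mathbb C^n$.

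**Step 1: Compare the solutions.** Let $V_u$ and $V_*$ be the fields (2.5) for $u$ and $u_*$. Since $A$ and its first derivatives are bounded on $K$, the hypothesis on $u$ gives

$$|V_u-V_*|+\|D_xV_u-D_xV_*\|\le C\varepsilon\qquad\text{on }[0,2\pi]\times K,$$

with $C$ independent of $u$. Let $L$ bound the first and second spatial derivatives of $V_*$ on the same set.

Let $x(t)$ and $x_*(t)$ be the two solutions from a common point of $X$. While $|x(t)-x_*(t)|\le r$, the segment between them lies in $K$. Grönwall's inequality then gives

$$|x(t)-x_*(t)|\le2\pi Ce^{2\pi L}\varepsilon.$$

For small $\varepsilon$, this bound is less than $r$. Thus $x(t)$ exists, stays in $K$, and satisfies the bound throughout $[0,2\pi]$.

The coefficients $D_xV_u(t,x(t))$ and $D_xV_*(t,x_*(t))$ of the two variational equations differ by $O(\varepsilon)$. A second application of Grönwall's inequality shows that the derivatives of the two period maps differ by $O(\varepsilon)$, uniformly on $X$.

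**Step 2: Verify admissibility.** For $u_*$, the strict inequalities (A1) and (A3) hold with a uniform margin, because $\Delta_\rho\times B$ is compact. The derivative of $z_0\mapsto(z_0,Y(z_0,s))$ is bounded on this set. By Step 1 and the chain rule, both inequalities hold for $u$ when $\varepsilon$ is small.

The straight-line homotopy between the two phase paths lies in $\operatorname{pr}(K)\subset\Omega$. It fixes the initial point and keeps the final point in $\Delta_\rho$. The two closed loops are therefore homotopic, and (A2) holds for $u$.

**Step 3: Approximate the control.** The quotient $u_*/\Pi$ is smooth near $\mathbb R\times K$ and periodic in time. Regard it as a function of $(\cos t,\sin t)\in S^1$ and $x$. Extending it radially from $S^1$ and multiplying by a cutoff equal to one near $S^1\times K$ gives a smooth function on $\mathbb R^2\times\mathbb R^{2n+2}$.

By the Weierstrass theorem, polynomials approximate this function together with its first derivatives, uniformly on compact sets. Their coefficients can be taken in $\mathbb Q(i)$. Since $\Pi$ and its derivative are bounded on $K$, a sufficiently close approximation $W$ makes $u=\Pi W$ satisfy the hypothesis of the first assertion. ∎

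## 5 Proof of Theorem 2.5

Proposition 3.1 gives no arithmetic information about the coefficients of $A$. We replace it by an explicit equation over $\mathbb Q(i)$, which stores the stacks in a transcendental base. A second equation, driven by the same phase, accumulates the output in base two.

**Step 1: Construct the output equation.** The function $h(z)=1-z+\arctan z$ is positive on $[0,1]$, and $h(1)=\pi/4$. Let $U$ be a convex open neighborhood of $[0,1]$ on which $\log(1+z)$ and $\arctan z$ are holomorphic and $h$ has no zero. Put

$$g(z)=\frac{i\log(1+z)}{8h(z)},\qquad\text{so that}\qquad e^{2\pi ig(1)}=\frac12.$$

Fix a negative rational number $p_0\in U$, and consider

$$\frac{d\eta}{dz}=\frac{g(z)\,\eta}{z-1},\qquad\frac{dv}{dz}=\frac{\eta}{z-p_0}.\tag{5.1}$$

By linearity and the residue theorem, its transports along $\gamma_1$ and $\gamma_{p_0}$ are, respectively,

$$(\eta,v)\mapsto(\eta/2,\ v+c_1\eta),\qquad(\eta,v)\mapsto(\eta,\ v+c_2\eta).\tag{5.2}$$

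Here $c_1\in\mathbb C$ and

$$c_2=2\pi i\exp\Bigl(\int_0^{p_0}\frac{g(z)}{z-1}\,dz\Bigr)\ne0.$$

Neither constant depends on $\xi$ or on the machine.

**Step 2: Store the stacks.** Write the machine for $\xi$ as a stack machine with $n$ stacks and a finite initial configuration $\mathbf w^0$. The window determines whether a digit is printed in the current step, and which one. Choose a positive integer $\nu$ with $N=e^{2\pi\nu}\ge3|\Sigma|$.

Choose nonreal $p_1,\ldots,p_n\in\mathbb Q(i)$ on distinct lines through $0$, small enough that $\pm p_j\in U$. Put $P=\{1,p_0,\pm p_1,\ldots,\pm p_n\}$ and $\Omega=U\setminus P$. As equation (3.1), take

$$\frac{dy_j}{dz}=\frac{-i\nu\,y_j}{z-p_j}+\frac1{z+p_j},\qquad j=1,\ldots,n.\tag{5.3}$$

With $E_j(z)=(1-z/p_j)^{-i\nu}$, its solutions near $0$ are

$$y_j(z)=E_j(z)\Bigl(y_j(0)+\int_0^z\frac{d\zeta}{E_j(\zeta)(\zeta+p_j)}\Bigr).$$

Transport along $\gamma_{-p_j}$ adds $b=2\pi i\,2^{i\nu}\ne0$ to $y_j$. Transport along $\gamma_{p_j}$ acts on $y_j$ by an affine map with multiplier $N\ne1$, which has a fixed point $y_j^*$. The loops around the other points of $P$ leave $y_j$ unchanged.

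In the coordinate $s_j=(y_j-y_j^*)/b$ over $z=0$, these two transports become $s_j\mapsto s_j+1$ and $s_j\mapsto Ns_j$. The group they generate contains $\phi_c(s_j)=(s_j+c)/N$ for every digit $c$. Define the pieces and branches by (2.4) in these coordinates. Each $G_{\boldsymbol\alpha}$ is then the transport along a product of the loops $\gamma_{\pm p_j}$, $1\le j\le n$, and their inverses. These loops act trivially on (5.1).

If the window $\boldsymbol\alpha$ prints a digit $d$, append $\gamma_{p_0}^d$ and then $\gamma_1$ to this product. Call the resulting loop $\sigma_{\boldsymbol\alpha}$. Its transport for (5.3) is $G_{\boldsymbol\alpha}$. By (5.2), its transport for (5.1) is

$$(\eta,v)\mapsto\bigl(\eta/2,\ v+(c_1+c_2d)\eta\bigr)\tag{5.4}$$

if $d$ is printed, and the identity if nothing is printed.

**Step 3: Form a rational polynomial system.** Fix $\rho>0$ with $\Delta_{2\rho}\subset\Omega$. Apply Propositions 3.2 and 3.3 to (5.3), these pieces and loops, any $\kappa>0$, and $\Pi=\prod_{p\in P}(z-p)$. We obtain an admissible control $u=\Pi W$ with coefficients in $\mathbb Q(i)$.

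Start with $z(0)=0$. Since $D(\mathbf w^0)$ has nonempty interior, we can choose $y(0)\in\mathbb Q(i)^n$ whose coordinates $s_j$ lie in it. By (3.3), (A1), and (A2), the solution of (2.5) follows the run of the machine, one step per period. It returns to $X$ after every period and therefore stays in $K$ for all $t\ge0$.

Let $(\eta,v)$ start at $(1,0)$ and follow (5.1) along the phase path. To generate $g$, also carry

$$g_1=\log(1+z),\qquad g_2=\frac1{1+z},\qquad g_3=\frac1{1+z^2},\qquad g_4=\frac1{h(z)}.$$

Their initial values are $0,1,1,1$, and they satisfy

$$\dot g_1=g_2u,\qquad\dot g_2=-g_2^2u,\qquad\dot g_3=-2zg_3^2u,\qquad\dot g_4=(1-g_3)g_4^2u.$$

We have $g=ig_1g_4/8$, and the factor $\Pi$ in $u$ cancels the poles of (5.1) and (5.3). Adjoin $\cos t$ and $\sin t$, and separate real and imaginary parts. The result is an autonomous polynomial system with rational coefficients and rational initial values. The variables $g_1,\ldots,g_4$ are bounded, because the phase stays in the compact set $\operatorname{pr}(K)\subset U$.

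**Step 4: Estimate the output.** Suppose that $J$ digits are printed in the first $\ell$ steps. Apply (3.3) to equation (5.1) in each period. By (5.4), transporting the value of $(\eta,v)$ at time $2\pi\ell$ back to $z=0$ along a segment gives

$$\Bigl(2^{-J},\ \sum_{j=1}^J(c_1+c_2d_j)2^{1-j}\Bigr).$$

This pair is within $O(2^{-J})$ of $(0,L_\xi)$, where $L_\xi=2c_1+2c_2\xi$.

The constant pair $(0,L_\xi)$ solves (5.1), so $(\eta,v-L_\xi)$ solves the same homogeneous linear equation. Its coefficients are bounded on $\operatorname{pr}(K)$, which contains $\Delta_\rho$. The segment and the phase path during one period have uniformly bounded length. Grönwall's inequality therefore gives

$$|\eta(t)|+|v(t)-L_\xi|\le C\,2^{-J},\qquad2\pi\ell\le t\le2\pi(\ell+1),$$

with $C$ independent of $\ell$. By hypothesis, $J\ge\lfloor\ell/C_0\rfloor$ for some constant $C_0$. Hence $\eta$ and $v$ are bounded, and $v(t)\to L_\xi$ exponentially fast.

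**Step 5: Remove the constants.** The numbers $0$ and $1$ have constant digit sequences, so the construction applies to them with the same $c_1$ and $c_2$. Run the three systems side by side, with outputs $v_\xi$, $v_0$, and $v_1$. Put $\mu=v_\xi-v_0$ and $\omega=v_1-v_0$. These converge exponentially fast to $2c_2\xi$ and $2c_2$.

Add a real variable $r$ with

$$\dot r=\operatorname{Re}(\mu\overline\omega)-|\omega|^2r,\qquad r(0)=0.$$

Then

$$\frac d{dt}(r-\xi)=-|\omega|^2(r-\xi)+\operatorname{Re}\bigl((\mu-\xi\omega)\overline\omega\bigr).$$

The last term decays exponentially, and $|\omega|^2\to4|c_2|^2>0$. It follows that $|r(t)-\xi|\le C'e^{-ct}$ for all $t\ge0$, with constants $C',c>0$.

Subtract from each variable its rational initial value. This leaves $r$ unchanged and makes all initial values zero. Finally, multiply the right-hand side by a large multiple $M$ of the common denominator of its coefficients. The new system has integer coefficients and the same bounded trajectory. Its error is at most $C'e^{-cMt}$, which is less than $2^{-t}$ for all $t\ge1$ when $M$ is large. ∎

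## 6 Conclusion

Every separated piecewise affine map on $\mathbb C^n$ is realized exactly, through one analytic readout, by the period map of a polynomial flow on a cube of dimension $2n+2$. Analytic systems on compact connected spaces therefore simulate Turing machines in real time, and they contain invertible generalized shifts as bi-Lipschitz subsystems. With integer coefficients, bounded polynomial systems compute in real time every number that a Turing machine does.

Two features keep the cost of a step constant. An inaccurate final position of the phase does not alter the stored data, because the value moves with the phase and the readout accounts for that motion. An inaccurate path does not alter the operation, because the operation depends only on a homotopy class. The accuracy required of the feedback is thus independent of the amount of stored data.

Two questions remain. The first concerns size: we have not determined the least dimension for real-time simulation or bounded the degree of the field. The second concerns discrete time. Our diffeomorphism is defined by a differential equation, and we do not know whether a polynomial map of a compact cube can also perform one step of a universal machine per iterate.
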